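\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Noisy 20 Questions in Adversarially Time-Varying Connected Networks: The Optimal Convergence Exponent up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast $M$ agents can locate a target in the unit interval from noisy threshold queries when their network reacts to the data. In each round every agent receives one answer through its own binary symmetric channel, whose error probability is known. A scheduler that knows the target and all answers so far then chooses two-way pairwise exchanges of unrestricted size, subject only to their forming a connected graph. We prove that the best almost-sure error exponent that can be guaranteed is $\min\{M\bar C,\,C_{\max}+\sqrt{\bar C}\}$ per round, up to factors polylogarithmic in $M$, where $\bar C$ and $C_{\max}$ are the mean and the largest channel capacity. The upper bound already holds on a fixed path, so such a scheduler is at most polylogarithmically more harmful than the worst fixed network. The analysis rests on a concentration inequality for data-dependent networks: over at most $M$ rounds, with high probability, the noise in every set of answers is controlled by the boundary of that set in the space-time graph of exchanges. We also show that a scheduler can mislead asynchronous belief averaging with unequal weights and sufficiently noisy answers. For identical agents of capacity $C$, a modified averaging scheme guarantees an exponent of order $\min\{MC,C^{3/4}\}$, with no logarithmic factor.
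\end{abstract}

\section{Introduction} \label{sec:intro}
Suppose a team of agents must locate a target on a line. Each agent can ask whether the target lies to the left of a point of its choice, and receives an unreliable answer. The agents meet in pairs, in a pattern that changes over time, and use what they hear to choose their next questions. We ask how much faster such a team can be than its best member.

Tsiligkaridis, Sadler and Hero introduced this collaborative 20 questions problem, first with a central controller \cite{TSH14} and then on a fixed network \cite{TSH15}. Tsiligkaridis \cite{T15} moved to time-varying networks, with randomly drawn pairs averaging their beliefs, and gave a consistency theorem under the usual assumption of connectivity over bounded intervals. That work names faster convergence as the main reason to collaborate. It supports this by simulation, and gives no convergence rate for the estimates.

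The connectivity assumption does not say how the pairs are chosen, and in practice the choice often depends on the data. Mobile sensors move toward their own estimates, people seek out those who agree with them, and a jammer can choose which links to disturb. In a fixed hypothesis test this matters little in the long run, because every observation can be relayed to everyone with bounded delay. In a search, the next question depends on the previous answers. An agent in a large network cannot wait for all of them, and the ones it has received may have been selected because they are wrong.

In this paper, we determine what connectivity alone guarantees. In each round every agent asks one question. An adversary who knows the target and all answers so far then schedules a connected set of two-way exchanges. Let $\rho^*$ be the best exponent at which the errors of all agents can be made to decay almost surely against every such adversary. For arbitrary known error probabilities, including agents whose answers are pure noise, Theorem \ref{thm:main} states that
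\begin{equation} \label{eq:main}
c\,\min\left\{M\bar C,\ C_{\max}+\frac{\sqrt{\bar C}}{\log^{5/2}M}\right\}\ \le\ \rho^*\ \le\ 15\min\left\{M\bar C,\ C_{\max}+\sqrt{\bar C\log M}\right\},
\end{equation}
where $c>0$ is an absolute constant. Here $M\bar C$ is the sum capacity available to a central controller, and $C_{\max}$ is the capacity of the best agent. Up to logarithmic factors in $M$, a team of identical agents of capacity $C$ can therefore guarantee a speedup of $\min\{M,C^{-1/2}\}$, and no more.

The main tool is Theorem \ref{thm:cut}. It bounds the selection bias of every set of answers by the size of a cut that an agent can compute from its own records. An agent can thus certify a majority vote by solving a minimum cut problem, without any model of the scheduler. Section \ref{sec:averaging} shows that some such protection is needed, since scheduling alone can make the update of \cite{T15} inconsistent.

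The two sides of (\ref{eq:main}) differ by a factor $O(\log^3M)$, which we do not close. The result concerns the almost-sure exponent in the worst case over schedules. It does not determine the mean-squared error exponent, and it places no limit on message size.

\subsection{Prior Work}
Probabilistic bisection is due to Horstein \cite{Horstein}. Jedynak, et al., \cite{JFS} proved its optimality for entropy loss, and Waeber, et al., \cite{WFH} proved exponential convergence for one agent. On a fixed network with averaging of log-beliefs, the belief density at the target grows at least at a weighted mean of the capacities \cite{TT16}. That guarantee never exceeds $C_{\max}$. Error bounds for decentralized adaptive sensing in terms of the information gathered along the realized trajectory appear in \cite{T26}. Noiseless binary search with delayed answers was studied in \cite{ABS}.

For finitely many hypotheses and passive observations, learning rates are known for time-varying graphs that do not depend on the data \cite{NOU} and for arithmetic and geometric fusion \cite{KITS}. The unavoidable loss on a fixed graph is computed in \cite{CSMS}. Work on adversarial social learning \cite{SV,NBVS} lets agents send false information. Here all agents are honest, and the adversary controls who meets whom. Our network model is a pairwise version of that of Kuhn, Lynch and Oshman \cite{KLO}. State-dependent communication was studied for optimization in \cite{LOF}. We know of no earlier rate result for noisy search over networks that depend on the answers.

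Several ingredients have precedents. In a fixed Euclidean geometry, multiscale bounds on the noise in a region in terms of its boundary are classical \cite{FFS,LS}. The new point in Theorem \ref{thm:cut} is that the geometry is arbitrary and is built by an adversary who watches the noise. Describing a cut through a spanning tree is familiar from \cite{Karger}, and the random-order partition in Lemma \ref{lem:progress} follows \cite{Cohen,CKR}. Lemma \ref{lem:back} uses the backtracking method of \cite{FRPU}, and Theorem \ref{thm:avg} uses the sorting argument of \cite{NOOT}.

\section{Notation} \label{sec:notation}
The target is $X^*\in(0,1]$, and the agents are indexed by $\cN=\{1,\dots,M\}$ with $M\ge2$. Logarithms are natural unless a base is shown, and $L=\log M$.

Time runs in rounds $t=1,2,\dots$. At the start of round $t$, each agent $j$ chooses a point $q_{j,t}\in[0,1]$ and asks whether $X^*\le q_{j,t}$. The true answer is $Z_{j,t}=1$ if so and $Z_{j,t}=-1$ otherwise. The agent receives $Y_{j,t}=\zeta_{j,t}Z_{j,t}$, where $\zeta_{j,t}\in\{-1,1\}$ equals $-1$ with probability $\epsilon_j$. The \emph{scheduler} then chooses a finite list of pairs, which meet in the listed order. At such an \emph{exchange} each of the two agents may send a message to the other. The $\sigma$-field $\cF_t$ describes the whole system, including the scheduler, through round $t$.

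Let $C_j$ be the capacity of the channel of agent $j$, and let $\bar C$ and $C_{\max}$ be the mean and the maximum of the $C_j$. Put
\begin{equation*}
\delta_j=1-2\epsilon_j,\qquad w_j=\delta_j^2,\qquad W=\sum_j w_j,\qquad \bar w=W/M,\qquad w_{\max}=\max_jw_j .
\end{equation*}
Since $C_j=\EE\log(1+\delta_j\zeta_{j,t})$, the inequalities of Pinsker and Jensen give
\begin{equation} \label{eq:cap}
w_j/2\le C_j\le w_j .
\end{equation}

An algorithm specifies each agent's queries, messages and estimates $\hat X_{j,t}$ as functions, possibly randomized, of what that agent has seen. It \emph{guarantees} the exponent $\rho$ if
\begin{equation*}
\liminf_{t\to\infty}\ -\frac1t\log|\hat X_{j,t}-X^*|\ \ge\ \rho\qquad\text{almost surely}
\end{equation*}
for every agent $j$, every $X^*$, and every scheduler allowed by Section \ref{sec:assumptions}. We write $\rho^*$ for the supremum of the exponents that can be guaranteed.

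\section{Decentralized 20 Questions with Cut Certificates} \label{sec:algorithm}
To see the difficulty, let identical agents with parameter $\delta$ repeat one question whose true answer is $1$. Each adds its answers to a running total, and pairs average their totals when they meet. In each round the scheduler sorts the agents by their totals, and activates first the odd and then the even edges of the resulting path. The totals in round $t$ lie in $[-t,t]$, so these exchanges reduce the sum of squared deviations from $\delta t$ by at most $4t^2$. Fresh answers add $M(1-\delta^2)$ in expectation. The mean squared deviation per agent is therefore at least $(1-\delta^2)t-4t^3/M$. For small $\delta$ and $t\ll\sqrt M$, averaging gains essentially nothing over isolation.

Our algorithm instead relays the answers, together with a record of who met whom. A pair that meets several times in a round ignores all meetings after the first. This leaves the graph of the round unchanged, so we assume that each pair meets at most once per round.

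Consider a \emph{phase} of $T$ consecutive rounds, numbered $r=1,\dots,T$. Its \emph{events} are the queries, written $(j,r)$, and the exchanges. The \emph{timeline} of agent $j$ is a path that begins at a start vertex, visits the events of $j$ in order, and stops at an end vertex. Start and end vertices are not events. An exchange is a single vertex shared by two timelines. The edges of the timelines are called \emph{links}.

For a set $Q$ of events, let $\partial Q$ be the set of links with exactly one endpoint in $Q$. Give each link on the timeline of $j$ the two weights $w_j$ and $\mu_j=w_j+\bar w$, and write $w(\partial Q)$ and $\mu(\partial Q)$ for the corresponding totals. Define the \emph{signal} of $Q$ and a constant $B$ by
\begin{equation*}
s(Q)=\sum_{(j,r)\in Q}w_j,\qquad B=18\lceil\log_2M\rceil\sqrt{L/\bar w}.
\end{equation*}
We call $Q$ a \emph{certificate} if $s(Q)>B\mu(\partial Q)$. All intervals below are open on the left and closed on the right.

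\begin{algorithm}
\caption{Certified Bisection for Adversarially Time-Varying Networks}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an interval $J$ known to all agents.
\STATE \textbf{Output:} an interval $J'\subseteq J$ known to all agents.
\STATE Set $T=\lceil10B(1+L)\rceil$, and $J_j=J$ for every agent $j$.
\FOR{$4M$ phases of $T$ rounds each}
\STATE In every round, agent $j$ queries the midpoint of $J_j$.
\STATE At every exchange, the two agents merge their records of the events, queries and answers of the phase. Both keep the shorter of their intervals (the leftmost in a tie).
\STATE At the end of the phase, each agent $i$ looks for a certificate $Q$ that consists of events it knows and whose queries were all made at the midpoint of $J_i$.
\STATE If it finds one, it replaces $J_i$ by its left half when $\sum_{(j,r)\in Q}\delta_jY_{j,r}>0$, and by its right half otherwise.
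\ENDFOR
\STATE Relay all intervals for $M$ rounds. Output the shortest (the leftmost in a tie), truncated to length $2^{-M}|J|$ if it is longer.
\end{algorithmic}
\end{algorithm}

An agent can evaluate $\mu(\partial Q)$ for any set $Q$ of events it knows, because a link from $Q$ to an unknown vertex necessarily belongs to $\partial Q$. Maximizing $s(Q)-B\mu(\partial Q)$ over the subsets of the permitted events is a minimum cut problem \cite{PR}. The search for a certificate thus takes time polynomial in $M$ and $T$.

Occasional errors are repaired by a slower operation, which we call a \emph{vote}. All agents ask the same question for $\lceil6/W\rceil$ rounds, relay the answers for $M$ rounds, and decide by the sign of $\sum\delta_jY_{j,t}$. When every round is connected, each answer reaches a new agent in every round until all have it, so the decision is common. A vote takes
\begin{equation*}
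F=\lceil6/W\rceil+M
\end{equation*}
rounds. By Hoeffding's inequality it is wrong with probability at most $e^{-3}<1/16$.

The complete search keeps a common stack of nested intervals, initially containing only $(0,1]$. In each \emph{epoch}, the agents run Algorithm \ref{alg:main} on the top interval $J$ and then vote at both endpoints of $J$. If the votes indicate that $X^*\in J$, they push $J'$. Otherwise they pop $J$, unless it is the bottom interval. Each agent's estimate is the right endpoint of the top interval.

\section{Convergence Rate of Decentralized Estimation} \label{sec:convergence}
This section proves the two main results. Lemma \ref{lem:code} leads to the concentration inequality, Theorem \ref{thm:cut}. Lemmas \ref{lem:progress} and \ref{lem:back} turn it into a convergence rate, and Lemma \ref{lem:converse} gives the converse. Theorem \ref{thm:main} combines them.

\subsection{Assumptions} \label{sec:assumptions}
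\begin{assumption}[Memoryless Binary Symmetric Channels] \label{as:bsc}
The variables $\zeta_{1,t},\dots,\zeta_{M,t}$ are independent of one another and of $\cF_{t-1}$. We have $\epsilon_j\in(0,1/2]$ for all $j$, and $\epsilon_j<1/2$ for at least one $j$.
\end{assumption}

\begin{assumption}[Connectivity] \label{as:conn}
The list of exchanges of round $t$ is $\cF_t$-measurable, and its pairs form a connected graph on $\cN$.
\end{assumption}
The scheduler may thus use the target, the algorithm, the agents' states and all answers so far, including those of the current round. It cannot foresee future noise.

\begin{assumption}[Knowledge and Messages] \label{as:know}
The agents have distinct identities and know $M$ and $\epsilon_1,\dots,\epsilon_M$. Messages are noiseless, and neither their size nor the agents' memory is restricted.
\end{assumption}

In \cite{T15}, each step consists of one query and one exchange initiated by the querying agent. Suppose that the agents know the step count, and that in each successive window of $R$ steps the exchanges form a connected graph and every agent queries at least once. Two windows then simulate one round: the agents keep only their first answers in the first window, and only the exchanges in the second. Our lower bounds, divided by $2R$, therefore hold per step in that model, even when the steps are chosen adaptively.

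\subsection{Analysis}
Assumptions \ref{as:bsc}--\ref{as:know} are in force throughout. Fix a phase of $T\le M$ rounds, and index the filtration by its rounds. The links between $(j,r)$ and $(j,r+1)$, or between $(j,T)$ and the end vertex when $r=T$, \emph{belong to round} $r$. The first link of each timeline belongs to round $0$. A \emph{label} is either the name $(j,r)$ of a query or the name $(j,r,k)$ of the $k$th link of round $r$ on the timeline of $j$. Since $k\le M$, all labels lie in a fixed set of size at most $M^2T+MT+M\le2M^3$.

The first lemma shows that a set with small boundary can be predicted from the past exchanges with a small amount of advice.

\begin{lemma}[Short Descriptions] \label{lem:code}
Let $T\le M$ and $h\in\{1,2,4,\dots\}$. To every set $D$ of labels one can assign a $\{0,1\}$-valued array $f^{h,D}$, with $f^{h,D}(j,r)$ measurable with respect to $\cF_{r-1}$ and $f^{h,\emptyset}=0$, so that the following holds. For every realization and every set $Q$ of events there is a $D$ with
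\begin{equation} \label{eq:code}
|D|\le\frac{3|\partial Q|}{h},\qquad \sum_{j,r}w_j\left|\one_Q(j,r)-f^{h,D}(j,r)\right|\le2h\,w(\partial Q).
\end{equation}
For $h=1$ this $D$ makes the sum zero, and for $h\ge M$ it is empty.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\begin{theorem}[Cut Inequality] \label{thm:cut}
Let Assumptions \ref{as:bsc} and \ref{as:conn} hold. Consider a phase of $T\le M$ rounds in which each pair meets at most once per round. With conditional probability at least $1-M^{-10}$ given the past, every set $Q$ of events of the phase satisfies
\begin{equation} \label{eq:cut}
\Bigg|\sum_{(j,r)\in Q}\delta_j(\zeta_{j,r}-\delta_j)\Bigg|\le B\,\mu(\partial Q).
\end{equation}
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

When (\ref{eq:cut}) holds, every certificate satisfies $\sum_Q\delta_j\zeta_{j,r}\ge s(Q)-B\mu(\partial Q)>0$. Every halving in Algorithm \ref{alg:main} is then decided correctly. The scheduler can still deny certificates to particular agents, for example by surrounding them with uninformative ones. The next lemma shows that it cannot stall the network as a whole.

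\begin{lemma}[Progress] \label{lem:progress}
Suppose that $T=\lceil10B(1+L)\rceil\le M$ and $X^*\in J$. For every scheduler, the output of Algorithm \ref{alg:main} contains $X^*$ with probability at least $7/8$.
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

\begin{lemma}[Backtracking] \label{lem:back}
Suppose that a procedure takes $n$ rounds and turns a common interval $J$ into a common interval $J'\subseteq J$ with $|J'|\le e^{-a}|J|$. Suppose also that $\PP(X^*\in J')\ge7/8$ for every scheduler and every $X^*\in J$. Using this procedure in each epoch guarantees the exponent $a/(2n+4F)$. This also holds for a single agent, with $M=1$.
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

\begin{lemma}[Converse] \label{lem:converse}
There is a fixed path on $\cN$, with the same list of exchanges in every round, on which no algorithm achieves for all $X^*$ an almost-sure exponent larger than
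\begin{equation*}
\min\left\{M\bar C,\ 6w_{\max}+10\sqrt{\bar wL}\right\}.
\end{equation*}
\end{lemma}
\begin{proof} See Appendix E. \end{proof}

\begin{theorem}[Optimal Exponent] \label{thm:main}
There is an absolute constant $c>0$ such that, under Assumptions \ref{as:bsc}--\ref{as:know} and for every $M\ge2$,
\begin{equation*}
c\,\min\left\{M\bar C,\ C_{\max}+\sqrt{\bar C}\,L^{-5/2}\right\}\le\rho^*\le15\min\left\{M\bar C,\ C_{\max}+\sqrt{\bar CL}\right\}.
\end{equation*}
If $M^2\bar C\le1$, then $cM\bar C\le\rho^*\le M\bar C$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{lem:converse} and (\ref{eq:cap}). For the lower bounds we apply Lemma \ref{lem:back} in three ways. The $c_i$ are positive absolute constants.

First, let the best agent search alone, using one vote at the midpoint as its procedure. Its estimates reach everyone within $M$ rounds, so $\rho^*\ge c_1w_{\max}$.

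Second, let the whole network use one vote at the midpoint. Then $a=\log2$ and $n=F\le6/W+2M$, so
\begin{equation} \label{eq:flood}
\rho^*\ge c_2\min\{W,1/M\}.
\end{equation}
If $M^2\bar C\le1$, both terms in this minimum are at least $M\bar C$. This proves the last claim.

Third, let $T=\lceil10B(1+L)\rceil$, and note that $\bar w^{-1/2}\le T\le c_3L^{5/2}\bar w^{-1/2}$. If $T\le M$, then $1/W\le M$ and $F\le8M$. By Lemma \ref{lem:progress}, Algorithm \ref{alg:main} is a valid procedure with $a=M\log2$ and $n=4MT+M$. Hence $\rho^*\ge c_4/T$. If $T>M$, then (\ref{eq:flood}) gives $\rho^*\ge c_2\min\{W,1/T\}$.

In both cases $\rho^*\ge c_5\left(w_{\max}+\min\{W,\sqrt{\bar w}\,L^{-5/2}\}\right)$, and (\ref{eq:cap}) completes the proof.
\end{proof}

\section{Comparison with Belief Averaging} \label{sec:averaging}
In one step of the algorithm of \cite{T15}, an agent $i$ queries the median of its belief density $p_i$ and computes the Bayesian posterior $p_i^+$. It and its partner $j$ then both adopt $\alpha p_i^++(1-\alpha)p_j$. The pairs in \cite{T15} are drawn independently of the answers. The next result shows that connectivity cannot replace this independence.

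\begin{proposition} \label{prop:steer}
Consider this update with three agents, uniform priors and a common weight $\alpha\in(0,1)\setminus\{1/2\}$. Put $\kappa=|2\alpha-1|$, and let the agents have a common parameter $0<\delta\le\alpha\kappa/7$. For every $b\in(0,1)$ there is a scheduler with the following properties. In each successive window of four steps, the exchanges form the path $1$--$2$--$3$ and every agent queries. For every $X^*<b$, with probability at least $1-12b/(1-\kappa)$, all medians exceed $b$ at all times.
\end{proposition}
\begin{proof} See Appendix F. \end{proof}

This scheduler only decides which member of each pair goes first, and it does not need to know $X^*$.

Averaging with equal weights preserves the sum of the beliefs, and this makes a guarantee possible. For identical agents, consider the following procedure on an interval $J$. Each agent starts with the uniform density on $J$. In every round it queries its median and applies Bayes' rule as if its error probability were $(1-\lambda)/2$, where
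\begin{equation*}
\lambda=\tfrac18\min\{M\delta,\sqrt\delta\}.
\end{equation*}
For large teams with weak signals, this deliberately overstates the reliability of each answer. At an exchange, both agents take the mean of their two densities. After $n$ rounds the query points cut $J$ into at most $Mn+1$ cells. The agents relay these points and find the cell containing $X^*$ by binary search, using repeated votes.

\begin{theorem} \label{thm:avg}
Let Assumptions \ref{as:bsc}--\ref{as:know} hold, and let all agents have the same capacity $C$. For $n$ large enough, this procedure with backtracking guarantees any given exponent below $\lambda\delta/4$. In particular, for every $M\ge2$,
\begin{equation*}
\rho^*\ge\tfrac1{32}\min\{MC,\ C^{3/4}\}.
\end{equation*}
\end{theorem}
\begin{proof} See Appendix G. \end{proof}

Thus identical agents keep a speedup of order at least $\min\{M,C^{-1/4}\}$ however large the team becomes.

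\section{Conclusion}
We determined, up to a factor $O(\log^3M)$, the best almost-sure exponent of decentralized threshold search that can be guaranteed when the two-way exchanges of each round are connected but otherwise adversarial. The key fact is that a scheduler can bias a set of answers only in proportion to its boundary, up to logarithmic factors. We leave open whether some loss that grows with $M$ is necessary, in particular whether arbitrarily large teams of identical agents can guarantee more than order $C^{3/4}$. One-way links are also left open, since Lemma \ref{lem:code} uses the fact that an exchange is a single event shared by both agents.

\appendices

\section{Proof of Lemma \ref{lem:code}}
\begin{proof}
For $h=1$, let $f^{1,D}(j,r)$ be the parity of the number of link labels $(j,r',k)\in D$ with $r'<r$. Start vertices are outside $Q$, so the labels of $\partial Q$ reproduce $\one_Q$ exactly.

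Now let $h\ge2$. For $r<T$, let $G_r$ be the graph formed by the links of round $r$. It contains the vertices $(j,r+1)$ for all $j$, and it is connected by Assumption \ref{as:conn}. Choose a spanning tree of $G_r$ by a fixed rule. This tree is $\cF_r$-measurable.

Divide the rounds into consecutive blocks of length $h$, the last possibly shorter. Set $f^{h,D}=0$ on the first block. On any later block, set it to zero unless $D$ contains exactly one query label $(i,r_0+1)$ with $r_0$ in the preceding block. In that case put $f^{h,D}(j,r)=1$ throughout the block if the path from $(i,r_0+1)$ to $(j,r_0+1)$ in the spanning tree of $G_{r_0}$ has an even number of links with labels in $D$, and put $f^{h,D}(j,r)=0$ otherwise. Since $r_0<r$, this value is $\cF_{r-1}$-measurable.

Given $Q$, let $b_r$ be the number of links of $\partial Q$ that belong to round $r$. In each block except the last, choose a round $r_0$ that minimizes $b_r$. The chosen rounds satisfy $\sum b_{r_0}\le|\partial Q|/h$. If $Q$ contains no query of round $r_0+1$, add nothing to $D$. Otherwise add the label of one such query, and the labels of the $b_{r_0}$ boundary links of round $r_0$. Membership in $Q$ changes along a path exactly at boundary links. Hence, in both cases,
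\begin{equation} \label{eq:hold}
f^{h,D}(j,r)=\one_Q(j,r_0+1)\qquad\text{for all $j$ and all $r$ in the next block.}
\end{equation}

A block with $b_{r_0}\ge1$ contributes at most $2b_{r_0}$ labels. A block with $b_{r_0}=0$ contributes at most one. If it does contribute, then $Q$ contains every query of round $r_0+1$, because $G_{r_0}$ is connected. In that case every timeline meets $\partial Q$, so $|\partial Q|\ge M$, and the number of such blocks is at most $T/h\le|\partial Q|/h$. Altogether $|D|\le3|\partial Q|/h$.

Suppose that $f^{h,D}(j,r)\ne\one_Q(j,r)$. By (\ref{eq:hold}), or by comparison with the start vertex in the first block, the timeline of $j$ has a boundary link in a round $r'$ with $1\le r-r'\le2h$. Each boundary link accounts for at most $2h$ such pairs $(j,r)$, which proves (\ref{eq:code}). Finally, if $h\ge M$ there is only one block, and $D$ is empty.
\end{proof}

\section{Proof of Theorem \ref{thm:cut}}
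\begin{proof}
Let $k=\lceil\log_2M\rceil$. Fix $h\in\{1,2,\dots,2^{k-1}\}$ and two deterministic label sets $D,D'$ with $m=|D|+|D'|\ge1$. Put $g=f^{h,D}-f^{2h,D'}$ and
\begin{equation*}
\Sigma(g)=\sum_{j,r}\delta_jg(j,r)(\zeta_{j,r}-\delta_j),\qquad V(g)=\sum_{j,r}w_jg(j,r)^2,\qquad\theta_h=\frac6h\sqrt{\frac L{\bar w}}.
\end{equation*}
The coefficients $g(j,r)$ are $\cF_{r-1}$-measurable. The variables $\zeta_{j,r}-\delta_j$ are centered and range over intervals of length $2$. By Hoeffding's lemma, $\exp(\pm\theta_h\Sigma(g)-\theta_h^2V(g)/2)$ is the final value of a supermartingale started at $1$. By Markov's inequality, the bound
\begin{equation} \label{eq:one}
|\Sigma(g)|\le\frac{\theta_hV(g)}2+\frac{18mL}{\theta_h}
\end{equation}
fails with probability at most $2M^{-18m}$.

There are at most $(4M^3)^m\le M^{5m}$ pairs $(D,D')$ of total size $m$. So (\ref{eq:one}) holds for all $h,D,D'$ outside an event of probability at most
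\begin{equation*}
2k\sum_{m\ge1}M^{-13m}\le4M\cdot M^{-13}\le M^{-10}.
\end{equation*}
For $m=0$ it holds trivially, because $g=0$.

Fix a realization outside this event and any set $Q$. For $h=1,2,\dots,2^k$, let $f_h$ be the approximation of $\one_Q$ given by Lemma \ref{lem:code}. Then $f_1=\one_Q$ and $f_{2^k}=0$, so $\one_Q$ is the sum of the $k$ arrays $g_h=f_h-f_{2h}$. Each $g_h$ takes values in $\{-1,0,1\}$. By (\ref{eq:code}), it has $V(g_h)\le6h\,w(\partial Q)$ and is described by $m\le6|\partial Q|/h$ labels. Now (\ref{eq:one}) gives
\begin{equation*}
|\Sigma(g_h)|\le18\sqrt{L/\bar w}\,\big(w(\partial Q)+\bar w|\partial Q|\big)=18\sqrt{L/\bar w}\ \mu(\partial Q).
\end{equation*}
Summing over the $k$ scales proves (\ref{eq:cut}).
\end{proof}

\section{Proof of Lemma \ref{lem:progress}}
\begin{proof}
By Theorem \ref{thm:cut}, (\ref{eq:cut}) holds in all $4M$ phases with probability at least $1-4M^{-9}\ge7/8$. Fix such a realization. Every halving is correct, so every interval held by an agent contains $X^*$. An agent's interval is therefore determined by its \emph{depth} $\ell_j=\log_2(|J|/|J_j|)$, which never decreases.

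Consider one phase. Let $\Delta_j$ be the increase of $\ell_j$, including any halving at the end, and put $\Delta=\sum_j\mu_j\Delta_j$. We show that
\begin{equation} \label{eq:gain}
\Delta\ge W/2 .
\end{equation}
Let $A=\{i:\Delta_i=0\}$ be the set of stalled agents. Then $\sum_{i\in A}w_i\ge W-\Delta$.

Give each event the depth that its participants hold immediately after it. For an event $e$, let $A(e)$ be the set of agents $i\in A$ that know $e$ at the end of the phase and whose depth equals that of $e$. Order $A$ uniformly at random. This ordering is used only in the proof. Whenever $A(e)$ is nonempty, assign $e$ to its first member, and let $Q_i$ be the set of events assigned to $i$.

Agent $i$ knows every event of $Q_i$, and all queries in $Q_i$ were made at the midpoint of $J_i$. Since $i$ is stalled, $Q_i$ is not a certificate. Moreover, every query $e$ of a stalled agent is assigned to someone, because that agent belongs to $A(e)$. Hence, for every ordering,
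\begin{equation} \label{eq:stalled}
T(W-\Delta)\le\sum_{i\in A}s(Q_i)\le B\sum_{i\in A}\mu(\partial Q_i).
\end{equation}

We bound the mean of the right side. The events on the timeline of $j$ split into at most $1+\Delta_j$ runs of constant depth. Along a run the sets $A(e)$ decrease, since whoever knows an event of $j$ also knows the earlier ones. Refine this decreasing chain so that its members are removed one at a time until none is left. A given member of a set of size $p$ is first in the ordering with probability $1/p$. The assigned events of the run thus form, in expectation, at most $\sum_{p\le M}1/p\le1+L$ stretches with a constant owner. Each stretch contributes at most two links of this timeline to the boundary of its owner's set. Since $\sum_j\mu_j=2W$,
\begin{equation*}
\EE\sum_{i\in A}\mu(\partial Q_i)\le2(1+L)\sum_j\mu_j(1+\Delta_j)=2(1+L)(2W+\Delta).
\end{equation*}
As $2B(1+L)\le T/5$, (\ref{eq:stalled}) gives $5(W-\Delta)\le2W+\Delta$. This is (\ref{eq:gain}).

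After $4M$ phases we have $\sum_j\mu_j\ell_j\ge2MW$, so some agent has depth at least $M$. The shortest interval then contains $X^*$ and is not truncated.
\end{proof}

\section{Proof of Lemma \ref{lem:back}}
\begin{proof}
Ignore the bottom interval of the stack. After $k$ epochs, let $N_k^+$ and $N_k^-$ count the intervals on the stack that do and do not contain $X^*$, and put $\Phi_k=N_k^+-N_k^-$. Each epoch changes $\Phi$ by at most $1$.

Given the past, with probability at least $1-1/8-2/16=3/4$, both votes are correct and the procedure succeeds if $X^*\in J$. In that case either an interval containing $X^*$ is pushed or one missing $X^*$ is popped, so $\Phi$ increases by $1$. The conditional drift of $\Phi$ is therefore at least $1/2$. The strong law for martingales with bounded increments gives $\liminf\Phi_k/k\ge1/2$ almost surely.

The intervals are nested, so the estimate and $X^*$ lie in a common interval of length at most $e^{-aN_k^+}\le e^{-a\Phi_k}$. An epoch lasts $n+2F$ rounds, and the claim follows.
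\end{proof}

\section{Proof of Lemma \ref{lem:converse}}
\begin{proof}
Place the agents on a path one at a time. If the sum of $w_j-\bar w$ over those already placed is positive, choose next an agent with $w_j<\bar w$. Otherwise choose one with $w_j\ge\bar w$. This is always possible, because the sum over all agents is zero. The partial sums stay in $[-\bar w,w_{\max}]$, so any $p$ consecutive agents satisfy
\begin{equation} \label{eq:segment}
\sum w_j\le p\bar w+2w_{\max}.
\end{equation}
Number the agents along the path. In every round, activate the odd edges and then the even edges. Information travels at most two positions per round.

Suppose that an algorithm achieves the exponent $\rho>0$ on this path for every target, and let the target $X$ be uniform. For $0<\rho'<\rho$, the event $|\hat X_{1,t}-X|\le e^{-\rho't}$ has probability tending to one. If $X$ and $\hat X_{1,t}$ were independent, it would have probability at most $2e^{-\rho't}$. Data processing therefore bounds the mutual information from below:
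\begin{equation*}
\liminf_{t\to\infty}I(X;\hat X_{1,t})/t\ge\rho .
\end{equation*}
It suffices to bound the information per round in all the answers, given the algorithm's random choices. An answer of agent $j$ contributes at most $C_j$, so $\rho\le M\bar C$. If $M^2\bar w\le L$, then $M\bar C\le M\bar w\le\sqrt{\bar wL}$ and we are done.

Otherwise let $h=\lceil\sqrt{L/\bar w}\,\rceil\le M$, and consider a block of $h$ rounds. Condition on the algorithm's random choices and on all answers before the block. Put
\begin{equation*}
\gamma=h(4h\bar w+2w_{\max}),\qquad N=\lceil(Mh)^2e^\gamma\rceil .
\end{equation*}
The conditional law of $X$ has a density. Divide $(0,1]$ into $N$ intervals of equal conditional probability, and let $K$ be the one containing $X$.

Within the block, the query point $q_{j,r}$ depends only on the answers indexed by
\begin{equation*}
U=\{(j',r'):1\le r'<r,\ |j'-j|\le2(r-r')\}.
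\end{equation*}
The query points indexed by $U$ depend in turn only on earlier answers in $U$. By (\ref{eq:segment}), $\sum_Uw_{j'}\le\gamma$. Let $\PP_0$ be the law under which the answers in $U$ are fair coins independent of $X$. The true joint law of $X$ and these answers has density
\begin{equation*}
\Lambda=\prod_{(j',r')\in U}(1+\delta_{j'}Y_{j',r'}Z_{j',r'})
\end{equation*}
with respect to $\PP_0$. Successive conditioning gives $\EE_0\Lambda^2=\prod_U(1+w_{j'})\le e^\gamma$. Also $\PP_0(q_{j,r}\in K)\le1/N$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\PP(q_{j,r}\in K)\le\sqrt{e^\gamma/N}\le\frac1{Mh}.
\end{equation*}

Revealing $K$ gives $\log N$ nats about $X$. Given $K$ and the earlier answers, a query outside $K$ has a known true answer and gives no information. A query inside $K$ gives at most $\log2$. By the chain rule, the $Mh$ answers of the block give at most $\log N+\log2\le\gamma+2\log(2Mh)\le\gamma+6L$. Hence
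\begin{equation*}
\rho\le4h\bar w+2w_{\max}+6L/h\le6w_{\max}+10\sqrt{\bar wL}.\qedhere
\end{equation*}
\end{proof}

\section{Proof of Proposition \ref{prop:steer}}
\begin{proof}
Let $u_j=\int_0^bp_j(x)\,dx$ and $S=u_1+u_2+u_3$. While $u_j<1/2$, the median of agent $j$ exceeds $b$. Since $X^*<b$, its Bayesian update then multiplies $u_j$ by $1+\delta\zeta$, where $\zeta$ is the channel noise and $\EE\zeta=\delta$.

The scheduler visits the pairs $\{1,2\}$ and $\{2,3\}$ alternately. A visit to $\{i,j\}$ has two steps, one initiated by each member. The first initiator $i$ is chosen so that $(2\alpha-1)(u_i-u_j)\le0$. At the start of the visit put $g=|u_i-u_j|$ and $m=\alpha u_i+(1-\alpha)u_j$, so that $2m=u_i+u_j-\kappa g$.

Suppose that $S<1/4$ at the start of the visit. Since $\delta\le1/7$, all three masses stay below $(8/7)^2/4<1/2$ during the visit. The common mass of the pair is $v=m+\alpha\delta\zeta u_i$ after the first step, and $v'=(1+\alpha\delta\zeta')v$ after the second. Conditionally on the past, $m\le\EE v\le(1+\delta^2)m$, and so $\EE v'\le(1+3\delta^2)m$. The new sum satisfies
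\begin{equation*}
\EE S'\le S-\kappa g+6\delta^2m .
\end{equation*}

The next gap $g'$ is the distance from $v'$ to the unchanged mass of the third agent. Given $v$, the two possible values of $v'$ differ by $2\alpha\delta v$, and each has probability at least $(1-\delta)/2$. Hence $\EE g'\ge(1-\delta)\alpha\delta m$. Our assumption on $\delta$ gives $6\delta\le\kappa\alpha(1-\delta)$, and therefore
\begin{equation*}
\EE[S'-\kappa g']\le S-\kappa g .
\end{equation*}
So $S-\kappa g$, stopped at the first visit that starts with $S\ge1/4$, is a supermartingale. It starts at $3b$ and is at least $(1-\kappa)S\ge0$. By the maximal inequality, it is ever stopped with probability at most $12b/(1-\kappa)$. Otherwise all masses stay below $1/2$ forever.
\end{proof}

\section{Proof of Theorem \ref{thm:avg}}
\begin{proof}
Rescale $J$ to have length one, and suppose that $X^*\in J$. Put
\begin{equation*}
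u_j=p_j(X^*),\qquad S=\sum_ju_j,\qquad x_j=u_j/S,\qquad \Gamma=\sum_jx_j^2\in[1/M,1].
\end{equation*}
A subscript $t$ denotes the value at the end of round $t$. Initially $S_0=M$ and $\Gamma_0=1/M$.

The queries of a round multiply each $u_j$ by $1+\lambda\zeta_{j,t}$. We have $\lambda\le1/8$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. The conditional mean increase of $\log S$ is therefore at least
\begin{equation} \label{eq:drift}
\lambda\delta-\lambda^2\,\EE\Big[\Big(\sum_jx_j\zeta_{j,t}\Big)^2\,\Big|\,\cF_{t-1}\Big]\ge\lambda\delta-\lambda^2\min\{1,\ \delta^2+\Gamma_{t-1}\}.
\end{equation}
By Jensen's inequality, the conditional mean increase of $\log\sum_ju_j^2$ is at most $2\lambda\delta+\lambda^2$. So the queries increase $\log\Gamma$ by at most $3\lambda^2$ in conditional mean.

Exchanges preserve $S$, and averaging two shares $x,x'$ lowers $\Gamma$ by $(x-x')^2/2$. Before the exchanges of a round, renumber the agents so that $x_1\ge\dots\ge x_M$. By connectivity, for each $k<M$ there is a first exchange between $\{1,\dots,k\}$ and its complement. Until then, the shares in the first group are at least the initial $x_k$, and those in the second are at most the initial $x_{k+1}$. If one exchange is the first for several $k$, the difference of its two shares is thus at least the sum of the corresponding gaps $x_k-x_{k+1}$. The round's exchanges consequently lower $\Gamma$ by at least $\frac12\sum_k(x_k-x_{k+1})^2$.

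Suppose that $\Gamma\ge2/M$ before the exchanges, and let $p=\lceil2/\Gamma\rceil\le M$. Then $x_1\ge\Gamma$ and $x_p\le1/p\le\Gamma/2$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_k(x_k-x_{k+1})^2\ge\frac{(\Gamma/2)^2}{p-1}\ge\frac{\Gamma^3}8 .
\end{equation*}
Exchanges never raise $\Gamma$. In all cases, then, those of round $t$ lower $\log\Gamma$ by at least $(\Gamma_t^2-4/M^2)/16$.

The increments of $\log\Gamma$ and $\log S$ caused by queries are bounded. By Azuma's inequality, their martingale parts are $o(n)$ with probability tending to one, uniformly over schedulers and targets. On this event, $\Gamma_n\ge\Gamma_0$ implies
\begin{equation*}
\frac1n\sum_{t=1}^n\Gamma_t^2\le48\lambda^2+\frac4{M^2}+o(1),\qquad\text{and so}\qquad\frac1n\sum_{t=1}^n\Gamma_{t-1}\le7\lambda+\frac2M+o(1).
\end{equation*}
Our choice of $\lambda$ gives $\lambda(\delta^2+7\lambda+2/M)\le(\frac18+\frac7{64}+\frac14)\delta<\delta/2$. By (\ref{eq:drift}), $S_n\ge Me^{n\lambda\delta/2}$ with probability tending to one.

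In that case some agent has density at least $e^{n\lambda\delta/2}$ at $X^*$. Its belief is a probability density that is constant on each cell cut out by the query points. The cell containing $X^*$ thus has length at most $e^{-n\lambda\delta/2}$.

Relaying the query points takes $M$ rounds. The binary search needs $O(\log(Mn))$ comparisons, each decided by a majority of $O(\log n)$ votes. It takes $o(n)$ rounds and succeeds with probability tending to one. Truncate its output to length $e^{-n\lambda\delta/2}$ if necessary. For large $n$, Lemma \ref{lem:back} applies with $a=n\lambda\delta/2$ and duration $n+o(n)$, and the resulting exponent tends to $\lambda\delta/4$. Finally, $\lambda\delta/4=\frac1{32}\min\{M\delta^2,\delta^{3/2}\}$, and $\delta^2\ge C$ by (\ref{eq:cap}).
\end{proof}

\end{document}
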